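# A Corrected Ordering Condition and a Short Proof of Global Convergence for Softmax Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Mei et al. [1], which asserts that Softmax policy gradient (PG) with linear features converges globally on finite-arm bandits under non-domination and reward order preservation. **First**, the theorem is false as stated, so it has no proof at full strength. We give a three-action instance that meets both hypotheses and on which Softmax PG fails for every learning rate. **Second**, we give a short proof of the corrected theorem, under a weakened form of the feature condition of Lin et al. [2]. The proof consists of a one-step estimate and two inductions. It allows tied rewards and every constant learning rate, and it uses neither smoothness nor monotone improvement. **Third**, for small learning rates we weaken the condition further, to one that is necessary and sufficient for three actions with distinct rewards and order-preserving features.

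## 1 Introduction

Softmax PG converges to an optimal policy in the tabular setting [4, 5], and does so for any constant learning rate [6]. With linear features it can be trapped, so some condition on the features is needed. Mei et al. [1] proposed that this condition should concern the ordering of the actions rather than approximation error. We show by an elementary argument that

> *Softmax PG converges whenever the direction from each sub-optimal action to the optimal one correctly ranks the actions better than it.*

The particular condition in [1, Theorem 1] is not sufficient. A later paper by Lin et al. [2], whose authors include five of the authors of [1], proves convergence under a different condition, on inner products of feature differences. That is the closest valid result we know, and it is the benchmark for our proof. Its exact-gradient analysis passes through smoothness, monotone improvement and convergence to a one-hot policy, and then excludes sub-optimal limits.

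Our contributions are as follows.

- **(i)** We refute [1, Theorem 1] and its realizable special case [1, Corollary 1], and we locate a step at which the published proof fails (Proposition 1).
- **(ii)** We prove the exact-gradient convergence theorem of [2] without any of the intermediate steps above, and under fewer assumptions (Theorem 1).
- **(iii)** We extend the argument to cover Example 3 of [1], which violates the general condition of [2], and obtain an exact criterion for three actions (Theorem 2 and Corollary 1).

No proof below relies on a result from these papers.

## 2 Settings

There are $K$ actions, a reward vector $r\in\mathbb R^K$, and a feature matrix $X\in\mathbb R^{K\times d}$ with rows $x_1,\dots,x_K$. The policy is $\pi_\theta=\mathrm{softmax}(X\theta)$. Write $\pi_t=\pi_{\theta_t}$ and $J_t=\pi_t^\top r$. Softmax PG with learning rate $\eta>0$ is the iteration

$$
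\theta_{t+1}=\theta_t+\eta g_t,\qquad g_t=\sum_a A_t(a)\,x_a,\qquad A_t(a)=\pi_t(a)\,(r(a)-J_t). \tag{1}
$$

The weights $A_t(a)$ sum to zero. Substituting $r(a)-J_t=\sum_b\pi_t(b)(r(a)-r(b))$ and pairing terms gives the covariance form used in [1],

$$
g_t=\sum_{i,j:\ r(i)>r(j)}\pi_t(i)\,\pi_t(j)\,(r(i)-r(j))\,(x_i-x_j). \tag{2}
$$

We assume that $r$ is not constant, since otherwise every policy is optimal. Fix an optimal action $a^*$ and put $r^*=r(a^*)$. An action $k$ is *sub-optimal* if $r(k)<r^*$. Let $\Delta$ and $R$ be the smallest and largest values of $r^*-r(k)$ over sub-optimal $k$.

The statement under examination is the following.

**Claim ([1, Theorem 1]).** *Softmax PG with a constant learning rate satisfies $J_t\to r^*$ from every initialization, provided that:*

- **(ND)** *(non-domination) $x_i^\top x_i>x_i^\top x_j$ for all $i\ne j$;*
- **(OP)** *(order preservation) for some $w\in\mathbb R^d$ and all $i,j$, we have $r(i)>r(j)$ if and only if $x_i^\top w>x_j^\top w$.*

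Two later works supply ideas that we use. Lin et al. [2] introduced the feature condition of Section 4. They also identified the role of $(x_1-x_3)^\top(x_2-x_3)$ for three actions, and gave failing instances that satisfy (OP). Mei et al. [3] studied tabular PG with sampled gradients. They split cases according to whether $a^*$ is sampled infinitely often, and eliminated actions from the worst upward. Our proof is a deterministic counterpart of that plan. Its simplification is a choice of case split in which both cases give convergence directly, so that no exploration lemma is needed.

## 3 The Limitations of Non-domination in Ensuring Convergence

### 3.1 Non-domination Depends on the Origin, but Softmax PG Does Not

Adding one vector to every $x_a$ changes neither the policy, nor the update (2), nor (OP). It can change (ND).

This already reveals a conflict within [1]. Proposition 2 there shows that Softmax PG fails on an instance satisfying (OP), with features $(0,-2)$, $(-10,4)$, $(0,1)$. Adding $(1,0)$ gives the features $(1,-2)$, $(-9,4)$, $(1,1)$. Their pairwise inner products are $-17$, $-1$ and $-5$, so (ND) now holds, while the failing trajectory is unchanged.

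### 3.2 Softmax PG Can Fail under Both Conditions

The following smaller instance can be checked without reference to [1].

**Example 1.** Let $K=3$, $d=2$, and

$$
X^\top=\begin{bmatrix}1&-1&1\\-1&2&1\end{bmatrix},\qquad r=X\begin{bmatrix}-1\\-1\end{bmatrix}=(0,-1,-2)^\top .
$$

**Proposition 1.** *Example 1 satisfies (ND) and (OP). For every $\eta>0$ and every initialization with $\theta_1(1)\le0$ and $\theta_1(2)\ge1$, we have $J_t<r^*-1$ for all $t$.*

All proofs are in Appendix A. The Claim therefore cannot be rescued by a smaller learning rate, by realizable rewards, or by discarding a null set of initializations.

**Where the published proof fails.** The proof in [1] shows that $w^\top\theta_t$ increases when $Xw$ preserves the reward order. In its Case 2, this is applied with $w=x_{a^*}$, although $Xx_{a^*}$ need not preserve the order. In Example 1 we have $Xx_1=(2,-3,0)^\top$, and the optimal score $x_1^\top\theta_t=\theta_t(1)-\theta_t(2)$ decreases at every step of the trajectories above.

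## 4 Corrected Conditions for Global Convergence

### 4.1 Ordering along Directions to the Optimal Action is Sufficient

**Intuition.** For a sub-optimal action $k$, consider the log-odds

$$
z_t(k)=\log\frac{\pi_t(a^*)}{\pi_t(k)}=(x_{a^*}-x_k)^\top\theta_t .
$$

The update (1) points from actions with reward below $J_t$ toward actions with reward above $J_t$. It increases $z_t(k)$ if the direction $x_{a^*}-x_k$ ranks the second group above the first. We require this only once $J_t$ has reached $r(k)$, which leads to the condition

$$
(x_i-x_j)^\top(x_{a^*}-x_k)\ \ge\ 0\quad\text{whenever } r(i)>\max\{r(j),r(k)\},\quad\text{strictly if } i=a^*. \tag{A}
$$

Here $j=k$ is allowed. Unlike (ND), condition (A) does not depend on the origin.

**Theorem 1 (Global convergence).** *If (A) holds, then Softmax PG satisfies $J_t\to r^*$ for every $\theta_1\in\mathbb R^d$ and every constant $\eta>0$. If in addition the optimal action is unique, then $r^*-J_t=O(1/t)$.*

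**Relation to earlier results.** Condition (A) is Assumption 4 of [2], with its additional requirement of strict inequality for $j=k$ removed. The exact-gradient analysis of [2] also assumes (OP), distinct rewards and a small learning rate. Theorem 1 needs none of these.

For tabular features, the inner product in (A) equals $\mathbb 1\{i=a^*\}+\mathbb 1\{j=k\}$. Theorem 1 therefore contains the tabular bandit result for every reward vector. It also covers Example 1 of [1] (see Appendix B).

**Proof idea.** We track the weight of the optimal action, and the total odds of the actions worse than $k$:

$$
q_t=A_t(a^*)=\pi_t(a^*)\,(r^*-J_t)>0,\qquad L_t(k)=\sum_{j:\ r(j)<r(k)}e^{-z_t(j)} .
$$

**Lemma 1 (One step).** *Under (A), there are constants $c,C>0$ such that, for every $t$ and every sub-optimal $k$:*

- **(a)** *if $J_t\ge r(k)$, then $z_{t+1}(k)-z_t(k)\ge c\,q_t$;*
- **(b)** *if $J_t<r(k)$, then $L_t(k)\ge\Delta/R$ and $z_{t+1}(k)-z_t(k)\ge-C\,L_t(k)\,q_t$.*

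Since $L_t(k)$ involves only actions worse than $k$, the lemma can be applied inductively from the worst action upward. If $\sum_tq_t=\infty$, every $z_t(k)$ tends to infinity. If $\sum_tq_t<\infty$, every $z_t(k)$ is bounded below, which gives $(r^*-J_t)^2=O(q_t)$. In both cases $J_t\to r^*$.

### 4.2 A Weaker Condition Suffices for Small Learning Rates

Under (OP) and a small learning rate, we can drop every inequality of (A) in which $j$ or $k$ is a second-best action.

**Theorem 2.** *Suppose that (OP) holds, and that (A) holds for the triples with $\max\{r(j),r(k)\}<r^*-\Delta$. If*

$$
0<\eta<\frac1{\|r\|_\infty\,\lambda_{\max}(X^\top X)}, \tag{3}
$$

*then $J_t\to r^*$ from every initialization.*

The range (3) contains the range of learning rates used in the proof in [1]. Theorem 2 covers Example 3 of [1], where (A) fails (see Appendix B). For three actions it identifies exactly what must replace (ND).

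**Corollary 1.** *Let $K=3$ and $r(1)>r(2)>r(3)$, and assume (OP) and (3). Then $J_t\to r^*$ from every initialization if and only if $(x_1-x_3)^\top(x_2-x_3)\ge0$.*

Sufficiency of the strict inequality is due to [2].

## 5 Discussions

**Natural policy gradient.** The second theorem of [1], on natural policy gradient, is unaffected by the counterexample. That algorithm adds $\eta\hat r$ to the logits at each step, where $\hat r=X(X^\top X)^{-1}X^\top r$. Hence

$$
z_t(k)=z_1(k)+\eta\,(t-1)\,(\hat r(a^*)-\hat r(k)).
$$

With a unique optimal action, it converges exactly when $\hat r(a^*)>\hat r(k)$ for all $k\neq a^*$, and then it converges geometrically. This is essentially the argument in [1].

**Scope.** Our results concern exact gradients. We do not reprove the sampled-gradient theorems of [2, 3]. The constant in the $O(1/t)$ rate depends on the instance, the learning rate and the initialization.

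## 6 Conclusions and Future Work

Non-domination and order preservation do not imply global convergence of Softmax PG. Condition (A) does, and the proof needs only the signs and sizes of the weights in a single update. We leave open an exact criterion for four or more actions, and whether Theorem 2 holds for all learning rates.

## References

[1] J. Mei, B. Dai, A. Agarwal, M. Ghavamzadeh, C. Szepesvári, D. Schuurmans. Ordering-based conditions for global convergence of policy gradient methods. NeurIPS 2023. arXiv:2504.02130.

[2] M. Q. Lin, J. Mei, M. Aghaei, M. Lu, B. Dai, A. Agarwal, D. Schuurmans, C. Szepesvári, S. Vaswani. Rethinking the global convergence of softmax policy gradient with linear function approximation: The case of multi-armed bandits. arXiv:2505.03155.

[3] J. Mei, B. Dai, A. Agarwal, S. Vaswani, A. Raj, C. Szepesvári, D. Schuurmans. Small steps no more: Global convergence of stochastic gradient bandits for arbitrary learning rates. NeurIPS 2024. arXiv:2502.07141.

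[4] A. Agarwal, S. M. Kakade, J. D. Lee, G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. JMLR 22, 2021.

[5] J. Mei, C. Xiao, C. Szepesvári, D. Schuurmans. On the global convergence rates of softmax policy gradient methods. ICML 2020.

[6] J. Liu, W. Li, K. Wei. Elementary analysis of policy gradient methods. arXiv:2404.03372.

## Appendix A: Proofs of the Main Results

### Proof of Proposition 1

The reward is linear in the features, so (OP) holds. Condition (ND) can be read off from

$$
XX^\top=\begin{bmatrix}2&-3&0\\-3&5&1\\0&1&2\end{bmatrix}.
$$

Suppose that $\theta_t(1)\le0$ and $\theta_t(2)\ge1$, and write $p_a=\pi_t(a)$. Then

$$
p_3/p_1=e^{2\theta_t(2)}>7,\qquad p_2/p_3=e^{\theta_t(2)-2\theta_t(1)}>1 .
$$

By (2), $g_t=p_1p_2\,(2,-3)^\top+2p_1p_3\,(0,-2)^\top+p_2p_3\,(-2,1)^\top$. Therefore

$$
g_t(1)=2p_2(p_1-p_3)<0,\qquad g_t(2)=p_2p_3-3p_1p_2-4p_1p_3>p_2(p_3-7p_1)>0 .
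$$

For every $\eta>0$, the iterates thus remain in the quadrant $\{\theta(1)\le0,\ \theta(2)\ge1\}$. In this quadrant $J_t=-1+p_1-p_3<-1$, whereas $r^*=0$. ∎

### Proof of Lemma 1

Put $s(a)=x_a^\top(x_{a^*}-x_k)$. The weights $A_t(a)$ sum to zero, so for any action $j$,

$$
z_{t+1}(k)-z_t(k)=\eta\sum_aA_t(a)\,\big(s(a)-s(j)\big). \tag{4}
$$

**(a)** Choose $j$ to maximize $s$ among the actions with reward at most $J_t$. Every term in (4) is then nonnegative:

- If $r(a)\le J_t$, both factors are nonpositive.
- If $r(a)>J_t$, then $r(a)>\max\{r(j),r(k)\}$, and both factors are nonnegative by (A).

The term $a=a^*$ equals $q_t\,(x_{a^*}-x_j)^\top(x_{a^*}-x_k)$. Since $j$ and $k$ are sub-optimal, this inner product is positive by (A). Take $c$ to be $\eta$ times its minimum over the finitely many pairs $(j,k)$ that occur.

**(b)** Let $m_t$ be the sum of the positive weights $A_t(a)$, so that the negative weights sum to $-m_t$. Since $J_t<r(k)$, we have $r^*-J_t\ge\Delta$, and only actions worse than $k$ have negative weight. Hence

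$$
\Delta\,\pi_t(a^*)\ \le\ q_t\ \le\ m_t\ \le\ R\sum_{a:\ r(a)<r(k)}\pi_t(a)\ =\ R\,L_t(k)\,\pi_t(a^*).
$$

This gives both $L_t(k)\ge\Delta/R$ and $m_t\le(R/\Delta)\,L_t(k)\,q_t$. With $D=\max_{a,b}\|x_a-x_b\|_2^2$, the right side of (4) is at least $-2\eta Dm_t$. Take $C=2\eta DR/\Delta$. ∎

### Proof of Theorem 1

Both inductions run over the sub-optimal actions $k$ in increasing order of reward. For a worst action $L_t(k)=0$, so no separate base case is needed.

**Case 1: $\sum_tq_t=\infty$.** We claim that $z_t(k)\to\infty$. If this holds for all actions worse than $k$, then $L_t(k)\to0$. By Lemma 1(b), $J_t\ge r(k)$ for all large $t$. Summing Lemma 1(a) now proves the claim. Thus $\pi_t(k)\le e^{-z_t(k)}\to0$ for every sub-optimal $k$, and $J_t\to r^*$.

**Case 2: $\sum_tq_t<\infty$.** We claim that $\inf_tz_t(k)>-\infty$. If this holds for all actions worse than $k$, then $M=\sup_tL_t(k)$ is finite. By Lemma 1, $z_{t+1}(k)-z_t(k)\ge-CMq_t$ for every $t$, and summing proves the claim. Consequently, for some constant $B$,

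$$
r^*-J_t\ \le\ R\,\pi_t(a^*)\sum_{k:\ r(k)<r^*}e^{-z_t(k)}\ \le\ B\,\pi_t(a^*).
$$

Multiplying by $r^*-J_t$ gives $(r^*-J_t)^2\le Bq_t\to0$. This completes the proof of convergence.

**Rate.** Suppose that $a^*$ is the only optimal action. By convergence, there is a $T$ such that $J_t\ge r^*-\Delta$ and $\pi_t(a^*)\ge1/2$ for all $t\ge T$. For such $t$ and every $k\ne a^*$,

$$
q_t\ge\Delta\,\pi_t(a^*)\,\pi_t(k)\ge\tfrac{\Delta}{4}\,e^{-z_t(k)} .
$$

Lemma 1(a) and $e^x\ge1+x$ then give $e^{z_{t+1}(k)}\ge e^{z_t(k)}+c\Delta/4$. Hence $\pi_t(k)\le4/(c\Delta(t-T))$ for $t>T$, and $r^*-J_t=O(1/t)$. ∎

### Proof of Theorem 2

**First part: $J_t$ increases.** Write $\lambda=\lambda_{\max}(X^\top X)$. For $v\in\mathbb R^d$ and $y=Xv$, the second derivative of $\theta\mapsto\pi_\theta^\top r$ along $v$ is

$$
\sum_a\pi_\theta(a)\,\big(r(a)-\pi_\theta^\top r\big)\,\big(y(a)-\pi_\theta^\top y\big)^2 .
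$$

Its absolute value is at most $2\|r\|_\infty\|y\|_2^2\le2\|r\|_\infty\lambda\|v\|_2^2$. By Taylor's theorem,

$$
J_{t+1}-J_t\ge\eta\,\big(1-\eta\|r\|_\infty\lambda\big)\,\|g_t\|_2^2 .
$$

Since $J_t$ is bounded, (3) implies $g_t\to0$.

Let $P_t$ be the total probability of the optimal actions. Take $w$ from (OP) and let $\mu=\min_{r(i)>r(j)}(x_i-x_j)^\top w>0$. Every term of (2) has positive inner product with $w$. Keeping only the terms with $i$ optimal gives

$$
w^\top g_t\ge\mu\,P_t\,(r^*-J_t)>0 .
$$

Therefore $J_t$ is strictly increasing, and $P_t\,(r^*-J_t)\to0$.

**Second part: $J_t$ passes the second-best reward.** At time $t$, the proof of Lemma 1 uses (A) only for triples with $r(j),r(k)\le J_t$. If $J_t<r^*-\Delta$ for all $t$, these triples are among those assumed. The proof of Theorem 1 would then give $J_t\to r^*$, a contradiction. By strict increase, $J_T>r^*-\Delta$ for some $T$.

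For $t\ge T$ we have $J_T\le J_t\le r^*-\Delta+\Delta P_t$, so $P_t$ is bounded away from zero. The first part now gives $J_t\to r^*$. ∎

### Proof of Corollary 1

Put $u=x_1-x_3$ and $v=x_2-x_3$. By (OP), $w^\top u>0$ and $w^\top v>0$.

**First part: sufficiency.** Theorem 2 requires only the triples with $j=k=3$. These ask for $\|u\|_2^2>0$, which holds, and for $u^\top v\ge0$.

**Second part: necessity.** Suppose that $u^\top v<0$. Then $u$ is not a positive multiple of $v$. It is not a negative multiple either, since both have positive inner product with $w$. So $u$ and $v$ are linearly independent, and for $0<\varepsilon<1$ the set

$$
S=\{\theta:\ u^\top\theta\le\log\varepsilon,\ \ v^\top\theta\ge0\}
$$

is nonempty. If $\theta_t\in S$, then $\pi_t(1)\le\varepsilon\pi_t(3)$ and $\pi_t(3)\le\pi_t(2)$, so $\pi_t(2)\ge1/3$. For $\varepsilon<(r(2)-r(3))/R$ it follows that

$$
0<A_t(1)\le\varepsilon R\,\pi_t(3),\qquad A_t(2)\ge\tfrac13\,\pi_t(3)\,\big(r(2)-r(3)-\varepsilon R\big)>0 .
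$$

Thus $A_t(1)/A_t(2)\to0$ uniformly on $S$ as $\varepsilon\to0$. Since $g_t=A_t(1)\,u+A_t(2)\,v$, a small enough $\varepsilon$ gives $u^\top g_t<0<v^\top g_t$ throughout $S$. The set $S$ is then invariant for every $\eta>0$. A trajectory starting in $S$ has $\pi_t(1)\le\varepsilon$ for all $t$, so $J_t\not\to r^*$. ∎

## Appendix B: Verification of the Examples

Both examples have $r=(9,8,7,6)^\top$. Put $s_k=X(x_1-x_k)$. Condition (A) says that for each $i<k$, entry $i$ of $s_k$ is at least every later entry, strictly so when $i=1$.

**Example 1 of [1].** The features are $(0,-2)$, $(-1,0)$, $(0,1)$, $(2,0)$. Then

$$
s_2=(4,-1,-2,2)^\top,\qquad s_3=(6,0,-3,0)^\top,\qquad s_4=(4,2,-2,-4)^\top .
$$

Condition (A) holds, so Theorem 1 applies.

**Example 3 of [1].** The features are $(-1,0)$, $(0,-2)$, $(0,1)$, $(2,0)$, and (OP) holds with $w=(-3,-1)^\top$. Here

$$
s_3=(1,2,-1,-2)^\top,\qquad s_4=(3,0,0,-6)^\top .
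$$

Condition (A) fails at $(i,j,k)=(1,2,3)$. It holds for all triples with $j,k\in\{3,4\}$, so Theorem 2 applies.
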